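# On the Number of Solutions in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many solutions a phase retrieval problem in $\mathbb C^n$ can actually have. Huang, Lai, Varghese and Xu bounded this number by the degree $\binom{2n-2}{n-1}$ of the variety of rank one matrices, while Fourier measurements produce $2^{n-1}$ solutions. We construct $2n-1$ intensity measurements with at least $3^{n-1}/\sqrt{4n-5}$ solutions, indexed by the Euler tours of a 4-regular graph. When the linear relations among the measurement vectors are generated by relations with at most four terms, we find the exact maximum for every pattern of relations, and the base 3 is optimal. Next, we treat matrices of any rank $r$. With measurement matrices of rank two, the degree of the determinantal variety is attained by Hermitian matrices, at least a fraction $2^{-r}$ of which are positive semidefinite. Finally, intensity measurements can have $(4^r/2)^{n-o(n)}$ positive semidefinite solutions of rank $r$, against the upper bound $4^{rn}$.

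## 1. Introduction

### 1.1. Phase retrieval

Detectors in optics and crystallography record intensities and lose phases. The resulting problem is to find $x\in\mathbb C^n$, up to a factor in the unit circle $\mathbb T$, from
$$|a_j^*x|^2=b_j,\qquad j=1,\dots,m. \tag{1.1}$$
Most of the theory concerns uniqueness. Conca, Edidin, Hering and Vinzant [6] proved that $4n-4$ generic vectors determine every signal. Xu [20] recently proved that $2n$ is the least number that can determine almost every signal.

Less is known about how badly uniqueness can fail. For real vectors and signals the largest finite number of solutions is $2^{n-1}$, since only the signs along a basis are unknown. Huang, Lai, Varghese and Xu [11, Section 2] lifted (1.1) to rank one matrices. Their degree argument gives the bound
$$\prod_{i=0}^{n-2}\frac{n+i}{1+i}=\binom{2n-2}{n-1} \tag{1.2}$$
whenever the lifted problem is zero dimensional, and it extends to matrices of rank $r$. However, a degree counts all complex matrices, and only the positive semidefinite ones represent signals.

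The classical ambiguous example is the one-dimensional Fourier problem, with up to $2^{n-1}$ solutions [2]. The number (1.2) also occurs in three related problems.

- It bounds the fibers of the amoeba map of an $(n-1)$-dimensional linear space in $(\mathbb C^*)^{2n-2}$ [15]. Fibers with $2^{n-1}$ points appear in [16].
- It bounds the number of power flow solutions [1]. Cyclic networks attain $n\binom{n-1}{\lfloor (n-1)/2\rfloor}$ real solutions [14].
- It counts cyclic $n$-roots with multiplicity when $n$ is prime [9]. For $n=7$, exactly 532 of them are unimodular [4], and these solve a problem of the form (1.1).

Gluing copies of the last example along one coordinate gives about $2.85^n$ solutions. This is the best rate we could extract from exact counts in the literature. For higher rank, the analogous question for real symmetric matrices has been settled in small cases, such as $5\times5$ matrices of rank three [5].

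### 1.2. Our contribution

We ask how much of the degree can be realized by signals. Let $\overline{\mathcal M}_r$ be the variety of complex $n\times n$ matrices of rank at most $r$, where $1\le r<n$. It is irreducible, has dimension $2nr-r^2$, and has degree
$$D_{n,r}=\prod_{i=0}^{n-r-1}\binom{n+i}{r}\Big/\binom{r+i}{r}$$
(cf. [8, Example 14.4.11]). For fixed $r$, this degree has order $4^{rn}n^{-r^2/2}$. Given Hermitian matrices $A_1,\dots,A_m$ and $b\in\mathbb R^m$, put
$$\chi_b=\{X\in\overline{\mathcal M}_r:\ \operatorname{tr}(A_jX)=b_j,\ j=1,\dots,m\}.$$
A *solution* is a positive semidefinite element of $\chi_b$. Let $N_{n,r}$ be the largest number of solutions over all systems with $A_j=a_ja_j^*$ and $\chi_b$ finite. Our main result is
$$N_{n,1}\ \ge\ \frac{3^{n-1}}{\sqrt{4n-5}}. \tag{1.3}$$
The construction rests on the classical fact that a planar quadrilateral with equal sides closes in three ways (cf. [12]). We match these with the three ways of pairing the edges at a vertex of a 4-regular graph [13]. In the resulting systems, every point of $\chi_b$ is a signal.

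Furthermore, we show for all $n$ and $r$ that $\chi_b$ can consist of exactly $D_{n,r}$ Hermitian matrices, with every $A_j$ of rank at most two. At least $2^{-r}D_{n,r}$ of them can be positive semidefinite. For such measurements, this determines the maximal number of solutions up to a factor depending only on $r$. Returning to intensity measurements, we obtain
$$N_{n,r}\ge(4^r/2)^{n-o(n)}\qquad\text{for fixed } r\ge2.$$

Producing real points by degeneration is a standard method [18], and the initial terms of minors and Pfaffians that we use come from [19] and [10]. The new steps are a degeneration that respects the Hermitian structure, the control of the signature, and the reduction of the rank of the measurements. Our index set is a shifted trapezoid, a shape whose enumerative agreement with the rectangle is due to Proctor [17].

We do not determine $N_{n,r}$ exactly. In particular, its exponential rate for $r=1$ is only shown to lie between 3 and 4.

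### 1.3. Organization

Section 2 collects three facts about counting solutions. Section 3 proves (1.3) and draws a consequence for the least squares functional of [11]. Section 4 treats measurements of rank two, and Section 5 treats intensity measurements of low-rank matrices. The size of $D_{n,r}$ is computed in the Appendix.

## 2. On Regular Solutions and the Degree Bound

We first recall a consequence of the refined Bézout theorem. It gives $N_{n,r}\le D_{n,r}$.

**Lemma 2.1** ([8, Example 12.3.1]). *The intersection of $\overline{\mathcal M}_r$ with an affine subspace has at most $D_{n,r}$ irreducible components.*

The Hermitian matrices of rank $r$ form a real manifold of dimension $2nr-r^2$. A point of $\chi_b$ on this manifold is *regular* if the measurement map is injective on the tangent space there. For (1.1), this means that
$$\operatorname{Re}\big(\overline{a_j^*x}\;a_j^*\xi\big)=0\ \text{ for all } j\quad\Longrightarrow\quad \xi\in i\mathbb Rx. \tag{2.1}$$
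A system is *square* if $m=2nr-r^2$.

**Lemma 2.2.** *If a square system has $N$ regular solutions, then every nearby system has at least $N$. If moreover $A_j=a_ja_j^*$ for all $j$, then $N_{n,r}\ge N$.*

*Proof.* The first claim is the implicit function theorem. Since $\dim\overline{\mathcal M}_r=m$, the vectors $b$ with $\chi_b$ infinite lie in a proper subvariety of $\mathbb C^m$. This subvariety meets $\mathbb R^m$ in a null set, so a small change of $b$ makes $\chi_b$ finite. ∎

A *row equation at $j$* prescribes a real linear combination of the numbers $\operatorname{Re}X_{jk}$ and $\operatorname{Im}X_{jk}$, $k=1,\dots,n$, for Hermitian $X$. It can be written as $\operatorname{Re}(e_j^*Xu)=\beta$. Its measurement matrix $\frac12(ue_j^*+e_ju^*)$ has rank at most two.

**Lemma 2.3.** *Let $R\subset\{1,\dots,n\}$. Suppose a square system consists of equations $X_{jj}=d_j>0$ for all $j\in R$, together with row equations at indices in $R$. If it has $N$ regular solutions, then $N_{n,r}\ge N$.*

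*Proof.* Replace each of the row equations $\operatorname{Re}(e_j^*Xu)=\beta$ by the intensity measurement
$$(e_j+\epsilon u)^*X(e_j+\epsilon u)=d_j+2\epsilon\beta .$$
Given $X_{jj}=d_j$ and $\epsilon\neq0$, this is equivalent to $\operatorname{Re}(e_j^*Xu)+\frac\epsilon2u^*Xu=\beta$. Now apply Lemma 2.2 with $\epsilon$ small. ∎

## 3. Phase Retrieval with Four-Term Relations

The following is the main theorem of this section.

**Theorem 3.1.** *Let $n\ge2$ and $m=2n-1$. For a nonempty open set of $(a_1,\dots,a_m,b)$, problem (1.1) has at least $3^{n-1}/\sqrt{4n-5}$ regular solutions. In particular, (1.3) holds.*

Put $d=n-1$, so that $m=2d+1$, and write $[k]=\{1,\dots,k\}$. Let $A$ be the $m\times n$ matrix with rows $a_j^*$. If $A$ has rank $n$, its range is the kernel of a $d\times m$ matrix $H$ of rank $d$, and every such $H$ arises in this way. With $z=Ax$, problem (1.1) becomes
$$Hz=0,\qquad |z_j|^2=b_j\quad(j\in[m]). \tag{3.1}$$
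Suppose all $b_j>0$. For $X=xy^\top\in\chi_b$, the vectors $z=Ax$ and $\bar Ay$ have coordinatewise product $b$. Hence $\chi_b$ is in bijection with the solutions $z\in(\mathbb C^*)^m/\mathbb C^*$ of
$$\sum_jH_{kj}z_j=0,\qquad \sum_j\overline{H}_{kj}\,b_j/z_j=0\qquad(k\in[d]). \tag{3.2}$$

**Definition 3.2.** A *pattern* is a map $q:[d]\times[4]\to[m]$, and the elements of $[d]\times[4]$ are its *slots*. The matrix $H$ *fits* $q$ if its $k$th row is supported in $\{q(k,1),\dots,q(k,4)\}$ for every $k$.

A *splitting* divides the four slots of each $k$ into two pairs. Applying $q$ to these pairs gives a multigraph on $[m]$ with $m-1$ edges. We denote by $\tau(q)$ the number of splittings whose multigraph is a tree.

There are $3^d$ splittings, so $\tau(q)\le3^d$. They enter through the following elementary fact.

**Lemma 3.3.** *Nonzero complex numbers $u_1,\dots,u_4$ satisfy $\sum u_i=\sum u_i^{-1}=0$ if and only if they can be divided into two pairs, each with sum zero.*

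*Proof.* The two equations say that the first and third elementary symmetric functions vanish. This means that $\prod_i(T-u_i)$ is an even polynomial. ∎

**Theorem 3.4.** *Let $q$ be a pattern.*

1. *For $h\in\mathbb T^{4d}$, define $H$ by $(Hz)_k=\sum_{i=1}^4h_{ki}z_{q(k,i)}$, and let $b=(1,\dots,1)$. If $\tau(q)>0$, then for almost every $h$ the matrix $H$ has rank $d$, and $\chi_b$ consists of exactly $\tau(q)$ points, all of which are regular solutions.*
2. *If $H$ has rank $d$ and fits $q$, all $b_j$ are positive, and $\chi_b$ is finite, then $|\chi_b|\le\tau(q)$.*

*Proof.* Take $H$ and $b$ as in part 1, for now with no assumption on $\tau(q)$. Put $u_{ki}=h_{ki}z_{q(k,i)}$. Then (3.2) reads
$$\sum_{i=1}^4u_{ki}=0,\qquad\sum_{i=1}^4u_{ki}^{-1}=0\qquad(k\in[d]). \tag{3.3}$$
By Lemma 3.3, $z$ solves (3.3) if and only if, for some splitting,
$$h_{ki}z_{q(k,i)}+h_{ki'}z_{q(k,i')}=0\quad\text{for each of its pairs }\{(k,i),(k,i')\}. \tag{3.4}$$

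If the multigraph is not a tree, it contains a cycle, possibly a loop or a double edge. Then (3.4) forces the product of the ratios $-h_{ki}/h_{ki'}$ around the cycle to equal 1. Each slot belongs to only one edge, so this product is a nonconstant Laurent monomial in $h$. Thus, for almost every $h$, system (3.4) has no solution in $(\mathbb C^*)^m$.

If the multigraph is a tree, (3.4) has exactly one solution with $z_m=1$. Its coordinates are Laurent monomials in $h$ up to sign. They have modulus one, so $z$ solves (3.1).

Fix such a tree and an index $k$. The four numbers $u_{ki}$ have the form $u,-u,v,-v$, and $u/v$ is a signed monomial in $h$. Multiplying the two coefficients of the second pair by a common phase leaves $z$ and $u$ unchanged and rotates $v$. So this monomial is nonconstant, and for almost every $h$,
$$u/v\notin\mathbb R\quad\text{for every tree and every } k. \tag{3.5}$$
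In particular $u\ne\pm v$. Hence $z$ satisfies (3.4) for no other splitting, and (3.3) has exactly $\tau(q)$ solutions up to scaling.

Next we linearize at one of them, replacing $z_j$ by $z_je^{i\theta_j}$ with $\theta\in\mathbb C^m$. Let $\alpha$ and $\beta$ be the differences of $\theta$ along the two edges belonging to $k$. The linearized equations are
$$u\alpha+v\beta=0,\qquad \alpha/u+\beta/v=0 .$$
By (3.5) they force $\alpha=\beta=0$. Since a tree is connected, $\theta$ is constant. Thus all solutions of (3.3) with $z_m=1$ are simple.

For real $\theta$, the first equation alone forces $\alpha=\beta=0$. So the real linear map $\theta\mapsto H(i\theta_jz_j)_j$ from $\mathbb R^{2d+1}$ to $\mathbb C^d$ has only the constants in its kernel. It is therefore onto, and $H$ has rank $d$. The statement about the kernel is exactly (2.1). This proves part 1.

For part 2, set $z_m=1$. We use Bernstein's theorems [3] for $2d$ Laurent polynomials in $2d$ variables:

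- If their Newton polytopes lie in given lattice polytopes, the number of isolated zeros in $(\mathbb C^*)^{2d}$, counted with multiplicity, is at most the normalized mixed volume of those polytopes.
- Equality holds if those polytopes are the Newton polytopes and, for every nonzero weight, the initial forms have no common zero in $(\mathbb C^*)^{2d}$.

For almost every $h$, no terms cancel in (3.3). Its Newton polytopes then contain those of (3.2) for every $H$ that fits $q$. It is therefore enough to verify the condition on initial forms for (3.3), since the mixed volume then equals $\tau(q)$.

Extend a nonzero weight $\omega$ by $\omega_m=0$, so that $\omega$ is nonconstant on $[m]$. Suppose the initial forms vanish at some $z\in(\mathbb C^*)^m$. For each $k$, these forms are the sum of $u_{ki}$ over the slots where $\omega_{q(k,i)}$ is least, and the sum of $u_{ki}^{-1}$ over the slots where it is greatest. Each sum needs at least two terms. So either $\omega$ is constant on the four slots and Lemma 3.3 applies, or the two sums run over complementary pairs.

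In both cases $z$ satisfies (3.4) for a splitting such that $\omega$ is constant on every edge. Its multigraph is disconnected and hence is not a tree. This was excluded above, and part 2 follows. ∎

It remains to find a pattern for which many splittings are trees.

*Proof of Theorem 3.1.* Let $\pi$ be a uniformly random perfect matching of the $4d$ slots. Give each matched pair its own label, except that slot $(1,1)$ and its partner receive two different labels. This uses $2d+1$ labels and defines a pattern $q_\pi$.

A splitting $\sigma$ is also a perfect matching of the slots. If $\sigma\cup\pi$ is a single cycle, then the multigraph of $\sigma$ is a path through all the labels.

Fix $\sigma$, and reveal $\pi$ one pair at a time while following the cycle through slot $(1,1)$. When $j\ge1$ pairs of $\sigma$ remain unvisited, the current slot has $2j+1$ possible partners, and exactly one of them closes the cycle. Hence
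$$\mathbb E\,\tau(q_\pi)\ \ge\ 3^d\prod_{j=1}^{2d-1}\frac{2j}{2j+1}\ \ge\ 3^d\prod_{j=1}^{2d-1}\sqrt{\frac{2j-1}{2j+1}}=\frac{3^d}{\sqrt{4d-1}} .$$
Choose $\pi$ with $\tau(q_\pi)$ at least this large, and apply Theorem 3.4 and Lemma 2.2. ∎

**Remark 3.5.** The matching $\pi$ defines a 4-regular multigraph on $[d]$, and the solutions correspond to its Euler tours. By Theorem 3.4, relations with at most four terms cannot give a base larger than 3 for positive data. In the language of [15], the amoeba map of a $d$-dimensional linear space in $(\mathbb C^*)^{2d}$ can have regular fibers with at least $3^d/\sqrt{4d-1}$ points.

**Example 3.6.** Let $n=3$, and let the two relations involve the labels $1,2,3,4$ and $1,2,3,5$. A splitting is a tree exactly when 4 and 5 have different partners. Thus $\tau=6$, and (1.2) is attained.

The construction also affects the functional $f(x)=\sum_j(|a_j^*x|^2-b_j)^2$, which the algorithms in [11] minimize.

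**Corollary 3.7.** *There is a problem (1.1) with $m=2n$ and a unique solution for which $f$ has at least $3^{n-1}/\sqrt{4n-5}-1$ strict local minimizers, modulo phase, that are not global minimizers.*

*Proof.* Let $x^{(1)},\dots,x^{(\tau)}$ be all the solutions of the system just constructed. By regularity, they are nondegenerate minimizers on $(\mathbb C^n\setminus\{0\})/\mathbb T$. Choose $a$ with $|a^*x^{(k)}|\ne|a^*x^{(1)}|$ for all $k>1$. Add the measurement vector $\epsilon a$ with value $\epsilon^2|a^*x^{(1)}|^2$. Then $x^{(1)}$ is the only solution, while each nondegenerate minimizer persists for small $\epsilon>0$. ∎

## 4. Sharpness of the Degree Bound for Measurements of Rank Two

Our goal in this section is the following result.

**Theorem 4.1.** *For all $1\le r<n$, there is a square system of row equations such that $\chi_b$ consists of exactly $D_{n,r}$ matrices. All of them are Hermitian and regular, and at least $2^{-r}D_{n,r}$ of them are positive semidefinite.*

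We first need a degeneration lemma. Let $P$ be a finite set. Let $V\subset\mathbb C^P$ be an irreducible cone of dimension $m$ and degree $D$ that is stable under complex conjugation. Give each variable $y_e$ an integer weight $w_e$, and for $t\neq0$ put
$$V_t=\{y:\ (t^{-w_e}y_e)_{e\in P}\in V\}.$$
Call $C\subset P$ *forbidden* if $\prod_{e\in C}y_e$ is the unique monomial of greatest weight in some polynomial vanishing on $V$.

**Lemma 4.2.** *Suppose every subset of $P$ with $m+1$ elements contains a forbidden set. Then there is a family $\mathcal F$ of $D$ subsets of size $m$ such that each $F\in\mathcal F$ has the following properties.*

1. *$F$ contains no forbidden set, and its coordinates are algebraically independent on $V$.*
2. *Let $B\in\mathbb R^{m\times P}$ and $b\in\mathbb R^m$. Suppose the submatrix $B_F$ is invertible and $B_F^{-1}b$ has no zero entry, and let $y^F$ be $B_F^{-1}b$ extended by zeros. Then for small $t>0$, the equation $By=b$ has a real solution $y^F(t)\in V_t$ that tends to $y^F$ as $t\to0$. It is a smooth point of $V_t$, and $B$ is injective on the tangent space there.*

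*Proof.* The varieties $V_t$ extend to a flat family over $\mathbb C$. Its fiber $V_0$ is defined by the initial ideal of $V$ and has the same Hilbert function as $V$ (cf. [7, Theorem 15.17]). Thus $V_0$ has dimension $m$ and degree $D$.

The monomials of forbidden sets lie in the initial ideal. So every point of $V_0$ has at most $m$ nonzero coordinates, and the $m$-dimensional components of $V_0$ are coordinate subspaces $\mathbb C^F$. Let $\mathcal F$ be the family of these sets $F$. None of them contains a forbidden set. A nonzero relation on $V$ among the coordinates in $F$ would have an initial form that does not vanish on $\mathbb C^F$. This proves property 1.

For $e\notin F$, the set $F\cup\{e\}$ contains a forbidden set, which must include $e$. Near a point with support exactly $F$, its monomial is a unit times $y_e$. Hence $V_0=\mathbb C^F$ as schemes near such a point. Each of these components therefore has multiplicity one, which gives $|\mathcal F|=D$.

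A flat family is smooth at a smooth point of a fiber. Since $B_F$ is invertible, $(By,t)$ is a system of holomorphic coordinates on the total space near $(y^F,0)$. This gives a unique solution $y^F(t)$ near $y^F$, with the stated smoothness and injectivity. For real $t$, its conjugate is also such a solution, so it is real. ∎

*Proof of Theorem 4.1.* Let $V=\overline{\mathcal M}_r$ and $m=2nr-r^2$.

**Step 1: coordinates.** Write a complex matrix as $X=S+iK$, with $S$ symmetric and $K$ skew-symmetric. Conjugating $S$ and $K$ sends $X$ to $X^*$. So $V$ is stable under this conjugation, and its real points are Hermitian.

Put $\hat k=2n+1-k$. Define a skew-symmetric matrix $\Omega$ of size $2n$ by
$$\Omega_{jk}=\Omega_{\hat j\hat k}=K_{jk},\qquad \Omega_{j\hat k}=-\Omega_{\hat jk}=S_{jk}\qquad(j,k\in[n]).$$
It is similar to $\begin{pmatrix}K&S\\-S&K\end{pmatrix}$, and hence to $\operatorname{diag}(-iX,\,iX^\top)$. Thus its principal Pfaffians of size $2r+2$ vanish on $V$.

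The entries $\Omega_{\alpha\beta}$ indexed by
$$P=\{(\alpha,\beta):\ 1\le \alpha<\beta\le2n,\ \ \alpha+\beta\le2n+1\}$$
are the $K_{jk}$ with $j<k$ and the $S_{jk}$ with $j\le k$. We take them as coordinates, with weights $w_{\alpha\beta}=(\beta-\alpha)^2$. Since $\Omega_{\hat\beta\hat\alpha}=\pm\Omega_{\alpha\beta}$, every entry $\Omega_{\alpha\beta}$ with $\alpha<\beta$ is, up to sign, a coordinate of weight $(\beta-\alpha)^2$.

**Step 2: forbidden sets.** Take $r+1$ nested pairs $(\alpha_l,\beta_l)\in P$, that is,
$$\alpha_0<\dots<\alpha_r<\beta_r<\dots<\beta_0 .$$
The Pfaffian on these indices is a signed sum over their perfect matchings. For $i_1<i_2<i_3<i_4$ we have
$$i_1i_4+i_2i_3<i_1i_3+i_2i_4<i_1i_2+i_3i_4 .$$
So replacing two pairs that are not nested by nested ones strictly increases the weight. The fully nested matching is therefore the unique term of greatest weight, and the given $r+1$ pairs form a forbidden set.

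Divide $P$ into the levels $\alpha+\beta=3,4,\dots,2n+1$. Their sizes are $1,1,2,2,\dots,n-1,n-1,n$, and the pairs in each level are nested. A set containing no forbidden set thus has at most
$$2\sum_{j=1}^{n-1}\min(j,r)+r=2nr-r^2 \tag{4.1}$$
elements. Hence Lemma 4.2 applies.

Each $F\in\mathcal F$ attains the bound (4.1), so it contains exactly $r$ elements of the last level. These are diagonal entries $\Omega_{j\hat j}=X_{jj}$. Let $J_F$ be the set of their indices $j$.

**Step 3: row equations.** Call the coordinates $S_{jk}$ and $K_{jk}$ *incident* to $j$ and to $k$. Put $c_j=\min(2j-1,2r)$. Then $c_1+\dots+c_s$ is the dimension of the variety of $s\times s$ matrices of rank at most $r$. For each $j$, let $B$ have $c_j$ rows supported on the coordinates incident to $j$. This gives $m$ rows in total.

Let $E\subset F\in\mathcal F$, and let $J$ be the set of indices incident to $E$. The coordinates in $E$ are algebraically independent functions of the principal submatrix $X_{J,J}$. Therefore
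$$|E|\le c_1+\dots+c_{|J|}\le\sum_{j\in J}c_j .$$
By Hall's theorem, $\det B_F$ is a nonzero polynomial in the permitted entries of $B$. So generic real $B$ and $b$ satisfy the hypotheses of Lemma 4.2(2) for all $F$ at once.

For small $t>0$, consider the row equations
$$\sum_{e\in P}B_{le}\,t^{w_e}\,\Omega_e=b_l,\qquad l\in[m].$$
They have $D_{n,r}$ isolated Hermitian points $X^F$ on $V$. These points are distinct, because the limits $y^F$ have different supports. By Lemma 2.1, they exhaust $\chi_b$.

**Step 4: signatures.** Put $\gamma_j=2n+1-2j$. The coordinate $X_{jj}$ has weight $\gamma_j^2$. For $j\ne k$, the coordinates $S_{jk}$ and $K_{jk}$ have weights $(\gamma_j+\gamma_k)^2/4$ and $(\gamma_j-\gamma_k)^2/4$. Both are less than $(\gamma_j^2+\gamma_k^2)/2$. Therefore, as $t\to0$,
$$\Big(t^{(\gamma_j^2+\gamma_k^2)/2}X^F_{jk}\Big)_{j,k\in J_F}\longrightarrow\operatorname{diag}\big(y^F_{j\hat j}\big)_{j\in J_F}.$$
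The limit is invertible. So for small $t$, the matrix $X^F$ has rank exactly $r$ and is regular. It is positive semidefinite precisely when these $r$ diagonal numbers are positive.

Changing the sign of the column $(j,\hat j)$ of $B$ changes the sign of $y^F_{j\hat j}$ and of no other entry of $y^F$. Before fixing $t$, choose the $n$ signs independently and uniformly. Each $F$ then has all its $r$ numbers positive with probability $2^{-r}$. Hence some choice of signs gives at least $2^{-r}D_{n,r}$ solutions. ∎

**Remark 4.3.** Positivity must cost something in general. For $r=n-1$ we have $D_{n,r}=n$. A finite nonempty $\chi_b$ then lies on a line, and only the endpoints of the positive semidefinite part of that line can be solutions.

## 5. Low-Rank Phase Retrieval

We now return to intensity measurements. Lemma 2.3 does not apply to the systems of Theorem 4.1, because they do not prescribe the diagonal. We shall instead place a real problem of rank $2r-2$ in an off-diagonal block. We begin with the real analogue of Theorem 4.1.

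**Lemma 5.1.** *Let $1\le\rho<p$. There are $2p\rho-\rho^2$ real linear equations on $p\times p$ matrices, each involving only one row or only one column, that are satisfied by $D_{p,\rho}$ real matrices of rank $\rho$. Each of these matrices has its first $\rho$ rows independent, and the linear part of the system is injective on the tangent space to the rank $\rho$ matrices there.*

*Proof.* Give the entry $M_{jk}$ the weight $-jk$. By the rearrangement inequality, the antidiagonal term of a minor is its unique term of greatest weight. So any $\rho+1$ entries with the same value of $j+k$ form a forbidden set. These levels have sizes $1,2,\dots,p,\dots,2,1$, and the count (4.1), with $(p,\rho)$ in place of $(n,r)$, shows that Lemma 4.2 applies.

Assign $\rho$ equations to each column and $\rho$ equations to each row $j>\rho$. Suppose $E\subset F\in\mathcal F$ meets the set of rows $J$ and the set of columns $J'$. Algebraic independence bounds $|E|$ by the dimension of the $|J|\times|J'|$ matrices of rank at most $\rho$. Hence
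$$|E|\le\rho|J'|+\rho\max(|J|-\rho,0),$$
which is at most the number of equations assigned to $J$ and $J'$. As in Step 3 above, Hall's theorem and Lemma 4.2 give $D_{p,\rho}$ real points with the required injectivity.

The matrices of rank at most $\rho$ whose first $\rho$ rows are dependent form a variety of smaller dimension. A small generic change of the right-hand side avoids its image and preserves the real points. ∎

We are now in a position to prove the last result.

**Theorem 5.2.** *Let $r\ge2$ and $p=\lfloor(n-r)/2\rfloor>2r-2$. Then*
$$N_{n,r}\ \ge\ 4^p\,D_{p,\,2r-2}\ \ge\ c(r)\,n^{-2(r-1)^2}\,(4^r/2)^n$$
*for a constant $c(r)>0$.*

*Proof.* Put $\rho=2r-2$. A positive semidefinite matrix of rank $r$ with invertible leading $r\times r$ block $G$ has the form
$$X=\begin{pmatrix}G&W^*\\ W&WG^{-1}W^*\end{pmatrix},$$
and $(G,W)$ are coordinates on the manifold of such matrices. We identify the rows of $W$ with vectors in $\mathbb R^{2r}$. When $G=I$, the real parts of the entries of the lower right block are the inner products of these vectors. Write the first $p$ rows and the next $p$ rows as
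$$(s_j,t_j,y_j)\quad\text{and}\quad(t_k',s_k',y_k'),\qquad y_j,y_k'\in\mathbb R^\rho,\quad j,k\in[p].$$
Impose the following equations:

1. $G=I$;
2. $t_j=t'_k=0$ for all $j,k$, and the remaining row of $W$ is zero if $n-r$ is odd;
3. $y_1,\dots,y_\rho$ is the standard basis of $\mathbb R^\rho$;
4. the matrix $M_{jk}=\operatorname{Re}X_{r+j,\,r+p+k}$ satisfies the system of Lemma 5.1;
5. $X_{ll}=\Lambda$ for $r<l\le r+2p$, where $\Lambda$ is a large constant.

The number of real equations is
$$r^2+\big(2p+2r(n-r-2p)\big)+\rho^2+(2p\rho-\rho^2)+2p=2nr-r^2 .$$
Equations 1–3 are row equations at indices in $[r]$, and equations 4 are row equations at indices in $[r+2p]$. The system thus has the form required in Lemma 2.3, with $R=[r+2p]$.

Let $Y$ and $Y'$ have rows $y_j$ and $y_k'$. Equations 1 and 2 give $M=YY'^\top$. Each of the $D_{p,\rho}$ matrices of Lemma 5.1 has exactly one such factorization satisfying equation 3. For large $\Lambda$, equation 5 then gives the nonzero values
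$$s_j=\pm\sqrt{\Lambda-\|y_j\|^2},\qquad s_k'=\pm\sqrt{\Lambda-\|y_k'\|^2},$$
with $2p$ independent signs. We obtain $4^pD_{p,\rho}$ distinct solutions.

To check regularity, take a tangent vector annihilated by all the equations. By 1 and 2, $G$, the $t_j$, the $t'_k$ and any remaining row do not vary. So
$$\delta M=\delta Y\,Y'^\top+Y\,\delta Y'^\top .$$
This is tangent to the rank $\rho$ matrices, so it vanishes by 4. By 3, its first $\rho$ rows give $\delta Y'=0$. Since $Y'$ has rank $\rho$, we get $\delta Y=0$. Finally, 5 gives $\delta s_j=\delta s'_k=0$.

Lemma 2.3 now yields the first inequality. The second follows from (6.1) below. ∎

## 6. Appendix

Here we compute the size of $D_{n,r}$. Put $k=n-r$. Then
$$D_{n,r}=\prod_{j=1}^r\prod_{i=0}^{k-1}\frac{k+i+j}{i+j}=\prod_{j=1}^r\frac{(2k+j-1)!\,(j-1)!}{\big((k+j-1)!\big)^2}.$$
By Stirling's formula, the $j$th factor has order $4^kk^{1/2-j}$. Hence, with constants depending only on $r$,
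$$D_{n,r}\asymp4^{rn}\,n^{-r^2/2}. \tag{6.1}$$
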